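# When the Environment Sets the Price: Minimax Regret for Linear Dynamics with Linear Markov Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random environment often determines both what a controller should track and how much it costs to act. Al Makdah, Kosut, Sankar and Zou modeled the first effect by coupling a known linear system to an exogenous linear Markov process with unknown kernel. We ask what happens when that process also sets the cost weights or the system matrices. The optimal policy keeps a closed form and no exploration is needed, but learning can become much harder. For every quadratically stabilizable system with positive definite weights, we determine the smallest exponent $\beta$ for which regret $\mathrm{poly}(d,T)L^{\beta+o(1)}$ is attainable, with $d$ features, horizon $T$ and $L$ episodes. It equals $2/\alpha^*$, where $\alpha^*>2$ is the worst-case tail index of the optimal closed loop. It is positive exactly when the optimal closed-loop matrices have joint spectral radius above one. For scalar systems we give an explicit formula. A time-invariant scalar plant with two possible input prices already has exponents arbitrarily close to one.

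## I. Introduction

Many controllers operate in surroundings that they cannot influence. A storage device faces a random load, a vehicle faces traffic, and a firm faces demand. These surroundings supply targets, and they also change the cost and the effect of control. Electricity prices spike, road grip varies, and production costs fluctuate.

Al Makdah, Kosut, Sankar and Zou [1] proposed a tractable model for such problems. A known linear system is coupled, through a quadratic cost, to an exogenous Markov process whose kernel is linear in $d$ known features. They derive the optimal policy in closed form, learn it by least-squares value iteration, and report regret $\widetilde{\mathcal O}(T\sqrt{dL})$. In their model the environment affects only the feedforward part of the policy. The feedback gain is known in advance, which is the basis of their stability result.

We ask what remains true when the environment also sets the coefficients, for example the price $R$ of the input. One might expect little change, since the data still arrive regardless of the inputs and the excess cost is still quadratic in the estimation error. However, an optimal controller that expects a high price to drop will postpone its action and let the state grow. It can therefore reach its largest states in the situations that a learner has seen least often. We show that this effect determines the minimax regret exponent of every system in the class.

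### A. Related work

*a) Learning in linear quadratic control:* With known dynamics and fixed weights, polylogarithmic regret against linear controllers is possible even under adversarial disturbances [2]. Changing costs are treated in [3], [4], where the comparator is a fixed stable controller. Our comparator is the optimal policy, which reacts to the environment and need not be uniformly stable. With unknown dynamics the minimax exponent is $1/2$ [5], and the classification in [6] gives exponents of at most $1/2$. Here the dynamics are known, and the exponent can exceed $1/2$.

*b) Markov jump systems:* Our value recursion is the coupled Riccati recursion of jump systems [7], written in features. Certainty equivalence has quadratic suboptimality when the whole transition matrix is accurate [8]. Regret bounds for ergodic finite chains, polylogarithmic under partial knowledge of the plant, appear in [9]. Their constants depend on the chain through its mixing and its smallest stationary probability. We determine what can be achieved uniformly over environments.

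*c) Reinforcement learning with exogenous processes:* The kernel model comes from linear MDPs [10]. Recent analyses of exogenous MDPs [11], [12] obtain square-root regret without exploration. They do not address the unbounded states that drive our results.

*d) Tools:* Power tails of random linear recursions go back to Kesten [13], and our growth rate is a controlled version of the $p$-radius [14]. We use the Berger–Wang theorem [15], a trace argument in the spirit of [16], [17], and the contraction of Riccati maps [18]. The regression lemma is the standard one for fitted value iteration [19]. Splitting the state by superposition is an idea from anti-windup design [20]. The last step of the lower bound is Assouad's method [21].

### B. Contributions

- We define a tail index $\alpha^*$ that depends only on the set of possible coefficients. We characterize when it is finite and compute it for all scalar systems.
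- We give an algorithm without exploration whose regret is $\widetilde{\mathcal O}(T d^{1-2/\alpha}L^{2/\alpha})$ for any $2<\alpha<\alpha^*$. It needs no mixing or excitation assumption and is stable from the first episode.
- For every system and every $\alpha>\alpha^*$, we prove the lower bound $\Omega(d^{1-2/\alpha}L^{2/\alpha})$ for all learners, once the horizon is logarithmic in $L/d$.

## II. Problem formulation

The plant is
$$x_{t+1}=A(s_t)x_t+B(s_t)u_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The environment $s_t\in\mathcal S\subset\mathbb R^p$ is a Markov process that is unaffected by the inputs and satisfies $\|s_t\|\le\delta_s$. The initial state $x_0\sim\mathcal N(0,\Sigma_x)$, with $\Sigma_x\succ0$, is independent of it. The agent sees $(x_t,s_t)$ before choosing $u_t$ and pays $\sum_{t=0}^Tc(x_t,s_t,u_t)$, where $u_T=0$ and
$$c(x,s,u)=x^\top W(s)x+u^\top R(s)u+2x^\top Fs+2s^\top Hu+s^\top Ms .$$
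We call $\sigma(s)=(A,B,W,R)(s)$ the *mode* of $s$.

**Assumption II.1 (Linear Markov process).** The kernels are $\mathbb P_t(\cdot\mid s)=\sum_{i=1}^d\phi_i(s)\mu_{i,t}$. The features $\phi_i$ are known. The finite signed measures $\mu_{i,t}$ and the law of $s_0$ are unknown.

**Assumption II.2 (Stabilizable modes).** The cost and the map $\sigma$ are known. The modes lie in a compact set $\mathcal M$ on which $W\succ0$ and $R\succ0$. There is a matrix $P\succ0$ such that every mode satisfies
$$W+K^{\circ\top}RK^\circ+(A+BK^\circ)^\top P(A+BK^\circ)\preceq P,\tag{1}$$
where $K^\circ=-(R+B^\top PB)^{-1}B^\top PA$.

Condition (1) is quadratic stabilizability. If $(A,B)$ is a fixed stabilizable pair, it holds with $P$ a large multiple of a Lyapunov matrix.

A learner plays $L$ episodes, each with an independent draw of $x_0$ and of the environment path. It may randomize and use everything that it has observed. Its regret $\mathcal R(L)$ is its expected total cost minus $L$ times the optimal expected cost. The minimax regret is
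$$\mathcal R^*(d,T,L)=\sup_{\mathcal S,\sigma,\phi}\ \inf_{\text{learner}}\ \sup_{\text{environment}}\ \mathcal R(L).$$

Constants $C,c>0$ may depend on $\mathcal M,P,F,H,\delta_s,\Sigma_x$ and the exponent $\alpha$ below. They never depend on $d,T,L$, the features or the kernels. We write $\|v\|_G^2=v^\top Gv$ and $\|X\|_{L^\alpha}=(\mathbb E\|X\|^\alpha)^{1/\alpha}$. We fix $w>0$ with $W\succeq wI$ on $\mathcal M$, and $\gamma\in(0,1)$ with $\gamma^2\ge1-w/\|P\|$.

**Remark 1 (Relation to [1]).** A single mode gives the model of [1], except that we take $W\succ0$ and omit the cross term between $x$ and $u$. We do not assume $\mathbb E[\phi(s_t)\phi(s_t)^\top]\succ0$.

## III. Main results

We begin with the optimal policy and the tail index of its closed loop. We then describe the algorithm, prove its stability, and bound the regret from both sides.

### A. State-action value function

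For a pair $\Theta=(\bar G,\bar h)$ with $\bar G\succeq0$, and with the matrices of the mode $\sigma(s)$, define
$$\pi(x,s;\Theta)=-(R+B^\top\bar GB)^{-1}(B^\top\bar GAx+B^\top\bar h+H^\top s).$$
Let $K$ be the coefficient of $x$ in $\pi$, and set
$$A_c(\sigma,\bar G)=A+BK=(I+BR^{-1}B^\top\bar G)^{-1}A,$$
$$\mathcal T_s(\Theta)=\big(W+K^\top RK+A_c^\top\bar GA_c,\ \ A_c^\top\bar h+(F+K^\top H^\top)s\big).$$
The first component is the Riccati map, written $\mathrm{Ric}_\sigma(\bar G)$. We use the compact convex set
$$\mathcal C=\{(G,h):\ wI\preceq G\preceq P,\ \|h\|_{G^{-1}}\le c_h\},$$
where $c_h=\delta_s\big(\|F\|/\sqrt w+\max_{\mathcal M}\|R^{-1/2}H^\top\|\big)/(1-\gamma)$.

**Theorem III.1 (Closed form).** Let $\Theta_T=0$ and
$$\Theta_t(s)=(\bar G_t(s),\bar h_t(s))=\mathbb E\big[\mathcal T_{s_{t+1}}(\Theta_{t+1}(s_{t+1}))\mid s_t=s\big].\tag{2}$$
For $t<T$, the function $\Theta_t$ is linear in $\phi$ and takes values in $\mathcal C$. With $x^+=A(s)x+B(s)u$, the optimal state-action value function is
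$$Q_t^*(x,s,u)=c(x,s,u)+x^{+\top}\bar G_t(s)x^++2\bar h_t(s)^\top x^++\bar q_t(s)$$
for some function $\bar q_t$. The optimal policy is $\pi_t^*(x,s)=\pi(x,s;\Theta_t(s))$.

Appendix A contains the proof. The difference from [1] is that $\bar G_t$, and with it the feedback gain, now depends on the unknown kernel.

### B. Tail index of the optimal closed loop

Consider any Markov environment with modes in $\mathcal M$ that is defined for all $t\ge0$, with no restriction on $d$. As $T\to\infty$, the matrices $\bar G_t(s)$ converge (Lemma A.2). Using the limits, put
$$A_c(t)=A_c(\sigma(s_t),\bar G_t(s_t)),\qquad \Phi(t_2,t_1)=A_c(t_2-1)\cdots A_c(t_1),$$
and $G_t=\mathrm{Ric}_{\sigma(s_t)}(\bar G_t(s_t))$. We call $\mathbb E G_0$ the *value* of the environment.

For $\alpha\in[2,\infty]$, let $m_k(\alpha)$ be the supremum of $\|\Phi(k,0)\|_{L^\alpha}$ over all such environments. By the Markov property, $m_k(\alpha)$ is submultiplicative in $k$. Define
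$$\varrho(\alpha)=\lim_{k\to\infty}m_k(\alpha)^{1/k},\qquad \alpha^*=\sup\{\alpha\ge2:\varrho(\alpha)<1\},\qquad\beta=\frac2{\alpha^*}.$$

Let $\mathcal K$ be the closure of the set of values, and let $\mathcal A=\{A_c(\sigma,\bar G):\sigma\in\mathcal M,\ \bar G\in\mathcal K\}$. The joint spectral radius of this set is
$$\hat\varrho=\lim_{k\to\infty}\ \sup_{X_i\in\mathcal A}\|X_k\cdots X_1\|^{1/k}.$$

**Theorem III.2 (Tail index).**

(i) We have $\alpha^*>2$. Moreover, $\varrho(\alpha)<1$ for $\alpha<\alpha^*$ and $\varrho(\alpha)>1$ for $\alpha>\alpha^*$.

(ii) We have $\beta>0$ if and only if $\hat\varrho>1$.

(iii) Let $n=m=1$, and let $g_0$ be the smallest positive fixed point among the maps $\mathrm{Ric}_\sigma$, $\sigma\in\mathcal M$. Then $\hat\varrho=\max_\sigma|A_c(\sigma,g_0)|$, and
$$\beta=\sup\left\{\frac{2\log|A_c(\sigma,g)|}{\log\dfrac{\mathrm{Ric}_\sigma(g)-g_0}{g-g_0}}\ :\ \sigma\in\mathcal M,\ g>g_0,\ |A_c(\sigma,g)|>1\right\},\tag{3}$$
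where the supremum of the empty set is zero.

The proof is given in Appendix B. Part (i) says that optimal loops always have somewhat more than two stable moments. Part (ii) says that high moments are lost when a sequence of surprises can make the optimal state grow exponentially.

### C. Learning the weights via least-squares value iteration

Let $\mathcal F$ be the set of functions $s\mapsto\sum_i\phi_i(s)\theta_i$ with values in $\mathcal C$, where pairs carry the Frobenius norm. Put
$$\varepsilon_\ell=1\ \ (\ell\le d),\qquad \varepsilon_\ell=\frac d\ell\log\frac{e\ell}d\ \ (\ell>d),\qquad r_\ell=\varepsilon_\ell^{-1/\alpha}.$$

**Algorithm 1 (Value iteration with state splitting).** Given $\alpha>2$, do the following in episode $\ell$.

1. Set $\hat\Theta_T=0$. For $t=T-1,\dots,0$, choose
$$\hat\Theta_t\in\arg\min_{f\in\mathcal F}\sum_{i<\ell}\big\|f(s_t^i)-\mathcal T_{s^i_{t+1}}(\hat\Theta_{t+1}(s^i_{t+1}))\big\|^2 .$$
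2. Set $v_0=x_0$. For $t=0,\dots,T-1$:
   - let $y_t$ be the projection of $v_t$ onto the ball of radius $r_\ell$ about the origin;
   - compute $\hat u_t=\pi(y_t,s_t;\hat\Theta_t(s_t))$;
   - apply $u_t=\hat u_t+K^\circ(s_t)(x_t-y_t)$;
   - set $v_{t+1}=A(s_t)y_t+B(s_t)\hat u_t$.

The learned policy controls a bounded part $y_t$ of the state. The stabilizing gain $K^\circ$ controls the remainder, and the bound is relaxed as data accumulate.

**Remark 2 (Computation).** Step 1 is a convex program with linear matrix inequalities for each $s\in\mathcal S$. For indicator features it reduces to averaging.

### D. Stability

In [1], bounding the learned parameters gives input-to-state stability. This cannot work when $\hat\varrho>1$, because even the true parameters then allow exponential growth along some paths. State splitting provides a replacement.

**Theorem III.3 (Stability).** In episode $\ell$ of Algorithm 1, every environment path satisfies
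$$\|x_t\|\le C(\gamma^t\|x_0\|+r_\ell).$$
If $2<\alpha<\alpha^*$, then also $\mathbb E\|x_t\|^\alpha\le C$ for all $t$ and $\ell$.

We prove this together with the next theorem in Appendices C and D.

### E. Regret analysis

**Theorem III.4 (Upper bound).** Let $2<\alpha<\alpha^*$ and $L\ge d$. Algorithm 1 satisfies
$$\mathcal R(L)\le C\,T\,d\,(L/d)^{2/\alpha}\log(eL/d).$$
If $\hat\varrho<1$ and the radius is replaced by $c_0(1+\|x_0\|)$, with $c_0$ a sufficiently large constant, then $\mathcal R(L)\le CTd\log^2(eL/d)$.

**Theorem III.5 (Lower bound).** Let $\alpha^*<\alpha<\infty$. There are constants $d_0,C,c$ such that
$$\mathcal R^*(d,T,L)\ge c\,d\,(L/d)^{2/\alpha}$$
whenever $d\ge d_0$, $L\ge Cd$ and $T\ge C\log(L/d)$. For scalar systems, $d_0=4$ suffices.

**Corollary III.6 (Minimax exponent).** The number $\beta=2/\alpha^*\in[0,1)$ is the infimum of all $b\ge0$ for which $\mathcal R^*(d,T,L)\le\mathrm{poly}(d,T)\,L^b$.

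Theorem III.5 is proved in Appendix E. The corollary follows from the two theorems, taking $d=d_0$ and $T$ of order $\log L$ in the second.

We make three observations. First, the lower bound holds for every mode set with finite $\alpha^*$, and the exponents of both $d$ and $L$ match. Second, the difficulty is unrelated to exploration, since all learners receive the same data. Third, the theorems concern bounds that are polynomial in the horizon. When $\hat\varrho>1$, a bound that is polylogarithmic in $L$ must have a constant that is exponential in $T$.

## IV. Numerical example

Take the time-invariant plant $x_{t+1}=2x_t+u_t$ with cost $x^2+R(s)u^2$. The price $R(s)$ is either $1$ or $\bar R>1$. Then
$$g_0=2+\sqrt5,\qquad\hat\varrho=\frac{2\bar R}{\bar R+g_0}.$$
The regret is polylogarithmic for $\bar R<2+\sqrt5$ and polynomial for $\bar R>2+\sqrt5$. Evaluating (3) gives the following rounded values.

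| $\bar R$ | $\le2+\sqrt5$ | 5 | 10 | 30 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\beta$ | 0 | 0.03 | 0.24 | 0.53 | 0.74 | $\to1$ |

The limit follows by taking $g=\sqrt{\bar R}$ in (3).

To see the mechanism, let $\bar R=30$. Suppose the high price persists at each step with probability $(10-g_0)/(31-g_0)\approx0.215$, and otherwise drops for good. Then $\bar G=10$, and the optimal controller lets the state grow by the factor $3/2$ while it waits. A run of $k$ high prices has probability about $0.215^k$ and multiplies the cost of a wrong gain by $2.25^k$. At the end of a run that occurs once in $L$ episodes, the learner has no data on what comes next. One mistake there costs about $L^{0.53}$.

## V. Conclusion

When a linear Markov environment sets the coefficients of a linear quadratic problem, the closed-form policy survives and exploration remains unnecessary. The minimax regret exponent is twice the reciprocal of the worst-case tail index of the optimal loop. Our bounds leave open the subpolynomial factors and the exact dependence on $T$. It would also be useful to allow semidefinite state weights and to compute $\alpha^*$ efficiently in higher dimensions.

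## Appendix A. Proof of Theorem III.1 and Riccati estimates

Suppose that, up to a function of $s$, we have $V^*_{t+1}(x,s)=x^\top Gx+2h^\top x$ with $(G,h)=\mathcal T_s(\Theta_{t+1}(s))$. This holds for $t+1=T$. Taking a conditional expectation gives $Q_t^*$. Minimizing over $u$ gives $\pi_t^*$ and the same form for $V_t^*$. Linearity in $\phi$ follows from (2) and Assumption II.1.

Since $\mathcal C$ is convex, it remains to show that $\mathcal T_s$ maps $\mathcal C\cup\{0\}$ into $\mathcal C$. The case of $0$ is immediate. Let $(G,h)=\mathcal T_s(\bar G,\bar h)$ with $(\bar G,\bar h)\in\mathcal C$. Replacing $K$ by $K^\circ$ can only increase $G$, so (1) gives $wI\preceq G\preceq P$. Hence
$$A_c^\top\bar GA_c\preceq G-W\preceq\gamma^2G,\qquad\|A_c^\top v\|_{G^{-1}}\le\gamma\|v\|_{\bar G^{-1}},\tag{4}$$
where the second inequality follows from the first by transposing $\bar G^{1/2}A_cG^{-1/2}$. Using also $K^\top RK\preceq G$, we get $\|h\|_{G^{-1}}\le\gamma c_h+(1-\gamma)c_h$. ∎

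The maps $\mathcal T_s$ and $A_c$, and the coefficients of $\pi$, are bounded and Lipschitz on $\mathcal C$, uniformly in $s$. We write $\Theta[x]=\bar Gx+\bar h$.

**Lemma A.1 (Difference identity).** Let $x^+=Ax+B\pi(x,s;\Theta)$. For any $\Theta'=(\bar G',\bar h')$ with $\bar G'\succeq0$,
$$(\mathcal T_s\Theta'-\mathcal T_s\Theta)[x]=A_c(\sigma(s),\bar G')^\top(\Theta'-\Theta)[x^+].$$

*Proof.* Put $\xi=\Theta[x^+]$ and $S=BR^{-1}B^\top$. The optimality condition is $u=-R^{-1}(H^\top s+B^\top\xi)$. Differentiating the value gives $(\mathcal T_s\Theta)[x]=Wx+Fs+A^\top\xi$. The same holds with primes, so $x'^+-x^+=-S(\xi'-\xi)$. Therefore $(I+\bar G'S)(\xi'-\xi)=(\Theta'-\Theta)[x^+]$. Multiply by $A^\top(I+\bar G'S)^{-1}$. ∎

**Lemma A.2 (Forgetting).** Let $\bar G_t$ and $\bar G'_t$, $t\le k$, solve the matrix part of (2) for the same kernels, with values between $wI$ and $P$. If $\sup_s\|\bar G_k-\bar G_k'\|\le\delta$, then $\sup_s\|\bar G_t-\bar G_t'\|\le C\gamma^{k-t}\delta$.

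*Proof.* Suppose $\bar G'\preceq(1+\epsilon)\bar G$. Using the gain of $\bar G$ and (4),
$$\mathrm{Ric}_\sigma(\bar G')\preceq\mathrm{Ric}_\sigma(\bar G)+\epsilon A_c^\top\bar GA_c\preceq(1+\gamma^2\epsilon)\,\mathrm{Ric}_\sigma(\bar G).$$
Expectations preserve this order. Iterate from $\epsilon=\delta/w$, then exchange the two solutions. ∎

In particular, the infinite-horizon limit exists and is the unique solution between $wI$ and $P$. The closed-loop matrices for horizon $T$ differ from their limits by at most $C\gamma^{T-t}$.

**Lemma A.3 (Excess cost).** Let $x^*$ be the optimal trajectory with the same $x_0$ and the same environment path. The excess expected cost of any nonanticipative input with finite expected cost equals
$$\sum_{t<T}\mathbb E\|u_t-\pi_t^*(x_t,s_t)\|^2_{R+B^\top\bar G_tB},$$
and it is at least $w\sum_t\mathbb E\|x_t-x_t^*\|^2$.

*Proof.* The first expression is the telescoping sum of $\mathbb E[Q_t^*-V_t^*]$. For the second claim, the expected cost is a quadratic functional on the space of square-integrable nonanticipative inputs, minimized at $u^*$. Its excess therefore equals its quadratic part evaluated at $u-u^*$, which is $\sum_t\mathbb E\big[\|x_t-x_t^*\|_W^2+\|u_t-u_t^*\|_R^2\big]$. ∎

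## Appendix B. Proof of Theorem III.2

### B.1. Perturbations and finite environments

**Lemma B.1 (Perturbed products).** Let $X_t$ and $X_t'$ be matrix functions of the state $s_t$ of a Markov chain, with $\|X_t'-X_t\|\le\delta_t$. Suppose that $\|X_{t_2-1}\cdots X_{t_1}\|_{L^\alpha}\le c_1a^{t_2-t_1}$ conditionally on $s_{t_1}$, for all $t_1\le t_2$. Then
$$\|X'_{k-1}\cdots X_0'-X_{k-1}\cdots X_0\|_{L^\alpha}\le c_1a^k\big(e^{c_1\sum_t\delta_t/a}-1\big).$$

*Proof.* Expand the product in the differences $X_t'-X_t$. By successive conditioning, the term with differences at the times in a set $I$ has norm at most $c_1^{|I|+1}a^{k-|I|}\prod_{t\in I}\delta_t$. Sum over nonempty $I$. ∎

Extend a finite-horizon environment arbitrarily past time $T$, and apply the lemma with $\delta_t=C\gamma^{T-t}$. If $\varrho(\alpha)<1$, then for some $\rho<1$ the *finite-horizon* optimal products satisfy
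$$\|\Phi(t_2,t_1)\|_{L^\alpha}\le C\rho^{t_2-t_1}\quad\text{conditionally on }s_{t_1}.\tag{5}$$

A *finite tree* is an environment whose states form a finite rooted tree. It starts at the root, moves from parent to child, and stays forever at the leaf that it reaches.

**Lemma B.2 (Finite trees suffice).** Fix an environment with a deterministic initial state, an integer $k$, and a continuous function $\chi$. Its value and $\mathbb E\chi(\Phi(k,0))$ can be approximated arbitrarily well by those of a finite tree.

*Proof.* Freeze the state after a large time $k'>k$. By Lemma A.2, this changes both quantities arbitrarily little. Now work down from the root. At each retained history, replace the law of the next state by a finitely supported law that preserves two means: that of $G_{t+1}$, and that of the conditional expectation of $\chi(\Phi(k,0))$. This is possible because the mean of a bounded random vector lies in the convex hull of its range. By backward induction, all retained $\bar G_t$ are unchanged, and so is $\mathbb E\chi(\Phi(k,0))$. ∎

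It follows that every point of $\mathcal K$ is approximated by values of finite mixtures of finite trees.

A *word* is a product $U=A_c(\sigma_b,\bar G_b)\cdots A_c(\sigma_1,\bar G_1)$ of elements of $\mathcal A$. The empty word is $I$. A *$\delta$-corridor* for $U$ consists of $b$ states with modes $\sigma_1,\dots,\sigma_b$. From the $i$th state the chain advances with probability $\delta$. Otherwise it enters a finite mixture of finite trees whose value is within $\delta$ of $\bar G_i$. Advancing from the last state leads to a target state of our choice.

Whatever the target, the matrix $\bar G$ at the $i$th state is within $C\delta$ of $\bar G_i$. The closed-loop product along the corridor is therefore $U+O(\delta)$, with a constant that depends on $b$.

### B.2. Parts (i) and (ii)

By (4), along $x_{t+1}=A_c(t)x_t$ we have $\mathbb E\|x_{t+1}\|^2_{G_{t+1}}\le\gamma^2\,\mathbb E\|x_t\|^2_{G_t}$. Thus $\varrho(2)\le\gamma$. The function $\varrho$ is nondecreasing, and $\varrho(\infty)\le\hat\varrho<\infty$. For $2<\alpha'<\alpha\le\infty$, Hölder's inequality gives
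$$\varrho(\alpha')\le\gamma^{\vartheta}\varrho(\alpha)^{1-\vartheta},\qquad\frac1{\alpha'}=\frac\vartheta2+\frac{1-\vartheta}\alpha .$$
Taking $\alpha=\infty$ and $\alpha'$ close to $2$ shows that $\alpha^*>2$. The inequality also shows that $\varrho(\alpha)\le1$ implies $\alpha\le\alpha^*$. This proves (i), and it shows that $\hat\varrho\le1$ implies $\beta=0$.

Now let $\hat\varrho>1$. The Berger–Wang theorem [15] states that the joint spectral radius of a bounded set of matrices is the supremum of $\mathrm{spr}(U)^{1/b}$ over words $U$ of all lengths $b\ge1$, where $\mathrm{spr}$ is the spectral radius. So some word has $\mathrm{spr}(U)>1$. Close its $\delta$-corridor into a cycle, with $\delta$ so small that the product $U'$ around the cycle has $\mathrm{spr}(U')>1$. Then $m_{jb}(\alpha)\ge\delta^{jb/\alpha}\mathrm{spr}(U')^j$ for all $j$. Hence $\varrho(\alpha)>1$ for large finite $\alpha$. ∎

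### B.3. Part (iii)

Each $\mathrm{Ric}_\sigma$ is nondecreasing and concave, is positive at zero, and maps $P$ to at most $P$. It therefore has a unique positive fixed point, and $\mathrm{Ric}_\sigma(g)\ge g$ holds exactly up to that point. Consequently $[g_0,P]$ is invariant under all these maps, and it contains $\mathcal K$ by Lemma A.2. Also $g_0\in\mathcal K$. The formula for $\hat\varrho$ follows because $|A_c(\sigma,g)|$ is nonincreasing in $g$.

Let $\beta_0$ denote the right side of (3). Write $a=|A_c(\sigma,g)|$ and $q=(g-g_0)/(\mathrm{Ric}_\sigma(g)-g_0)$.

*Proof that $\beta\ge\beta_0$.* If $a>1$ and $g>g_0$, then $\mathrm{Ric}_\sigma(g)\ge w+a^2g>g$. So $g<P$ and $q\in(0,1)$. Consider the two-state chain that stays in mode $\sigma$ with probability $q$, and is otherwise absorbed in a mode with fixed point $g_0$. Since $g=q\,\mathrm{Ric}_\sigma(g)+(1-q)g_0$, its first state has $\bar G=g$. Thus $\varrho(\alpha)\ge aq^{1/\alpha}$ for all $\alpha$. This gives $\beta\ge\beta_0$, and in particular $\beta_0<1$.

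*Proof that $\beta\le\beta_0$.* Fix $2<\alpha<2/\beta_0$ and put $\theta=1-w/(2P)$. We claim that for some $\Lambda<1$,
$$a^\alpha(g-g_0)\le\Lambda\,(\mathrm{Ric}_\sigma(g)-g_0)\quad\text{for all }\sigma\in\mathcal M,\ g\in[g_0,P].\tag{6}$$
We may assume $g>g_0$. By Lemma A.1,
$$\mathrm{Ric}_\sigma(g)-g_0\ge\mathrm{Ric}_\sigma(g)-\mathrm{Ric}_\sigma(g_0)\ge a^2(g-g_0).$$
If $a^2\le\theta$, this gives (6) with the factor $\theta^{\alpha/2-1}$. If $a^2>\theta$, then $\mathrm{Ric}_\sigma(g)\ge g+w/2$, so $q\le\theta$. The definition of $\beta_0$ gives $a^2\le q^{-\beta_0}$, and hence $qa^\alpha\le\theta^{1-\alpha\beta_0/2}$. This proves (6).

In any environment, let $Y_t=\mathbb E[|\Phi(t,0)|^\alpha(G_t-g_0)]$. By (6), $Y_{t+1}\le\Lambda Y_t$. Whenever $A_c(t)^2>\theta$ we have $G_t-g_0\ge w/2$, so
$$\mathbb E|\Phi(t+1,0)|^\alpha\le\theta\,\mathbb E|\Phi(t,0)|^\alpha+CY_t .$$
These moments therefore decay geometrically, uniformly over environments. Hence $\varrho(\alpha)<1$. ∎

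## Appendix C. Error of least-squares value iteration

Fix an episode $\ell$. Unconditional expectations include the earlier episodes. Define
$$\tilde\Theta_t(s)=\mathbb E\big[\mathcal T_{s_{t+1}}(\hat\Theta_{t+1}(s_{t+1}))\mid s_t=s,\ \text{earlier episodes}\big],$$
and let $e_t=\|\hat\Theta_t(s_t)-\tilde\Theta_t(s_t)\|$ and $\Delta_t=\|\hat\Theta_t(s_t)-\Theta_t(s_t)\|$. Both are bounded by a constant.

**Lemma C.1 (Regression error).** $\mathbb Ee_t^2\le C\varepsilon_\ell$.

*Proof.* We may assume $N=\ell-1\ge d$. For $f\in\mathcal F$ and $f'\in\mathcal F\cup\{0\}$, let $Y=\mathcal T_{s_{t+1}}(f'(s_{t+1}))$ and $\tilde f(s)=\mathbb E[Y\mid s_t=s]$. Appendix A shows that $\tilde f\in\mathcal F$. Put
$$Z=\|f(s_t)-Y\|^2-\|\tilde f(s_t)-Y\|^2 .$$
Then $\mathbb EZ=\mathbb E\|f(s_t)-\tilde f(s_t)\|^2$. For a constant $C_0$, we also have $|Z|\le C_0$ and $\mathbb EZ^2\le C_0\mathbb EZ$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
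$$\mathbb E\exp\Big(\frac{\mathbb EZ/2-Z}{2C_0}\Big)\le1 .$$
The earlier episodes provide independent copies $Z_1,\dots,Z_N$, because the environment is exogenous.

In the supremum norm, $\mathcal F$ is a bounded subset of a space of dimension at most $dn(n+1)$. It thus has a $(d/N)$-net with logarithmic size at most $Cd\log(eN/d)$. Moreover, $Z$ is Lipschitz in $(f,f')$. The exponential bound on the net, together with the approximation error, gives
$$\mathbb E\sup_{f,f'}\Big(\frac N2\mathbb EZ-\sum_iZ_i\Big)\le Cd\log(eN/d).$$
At $(f,f')=(\hat\Theta_t,\hat\Theta_{t+1})$ we have $\sum_iZ_i\le0$, which proves the claim. ∎

The next lemma propagates this error along the optimal closed loop. It does not need the learned gains to be stabilizing.

**Lemma C.2 (Parameter error).** Let $2<\alpha\le\infty$ with $\varrho(\alpha)<1$, and let $1/\nu+1/\alpha=1/2$. Then $\mathbb E\Delta_t^\nu\le C\varepsilon_\ell$.

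*Proof.* Condition on the earlier episodes. For a pair $\Theta'=(\bar G',\bar h')\in\mathcal C$, set $D_x(\Theta',\Theta)=\|(\Theta'-\Theta)[x]\|_{\bar G'^{-1}}$. Define
$$\psi_t(x,s)=D_x(\hat\Theta_t(s),\Theta_t(s))\quad(t<T),\qquad\psi_T=0 .$$
On $\mathcal C$, the function $D_x$ is $C(1+\|x\|)$-Lipschitz in its first argument. So
$$\psi_t(x,s_t)\le C(1+\|x\|)e_t+D_x(\tilde\Theta_t(s_t),\Theta_t(s_t)).$$
The map $(v,G)\mapsto v^\top G^{-1}v$ is jointly convex. Jensen's inequality, Lemma A.1 and (4) therefore give
$$D_x(\tilde\Theta_t(s_t),\Theta_t(s_t))^2\le\gamma^2\,\mathbb E[\psi_{t+1}(x^+,s_{t+1})^2\mid s_t],$$
where $x^+$ is the successor of $x$ under $\pi^*_{t+1}$. Iterating with Minkowski's inequality,
$$\psi_t(x,s_t)\le C\sum_{k=t}^{T-1}\gamma^{k-t}\,\mathbb E\big[e_k^2(1+\|x^*_{k+1}\|)^2\mid s_t\big]^{1/2},$$
where $x^*$ is the optimal trajectory started from $x^*_{t+1}=x$.

By (5) and the boundedness of the feedforward terms, the conditional $L^\alpha$ norm of $x^*_{k+1}$ is at most $C(1+\|x\|)$. Apply Hölder's inequality, and take $x$ to be zero and each coordinate vector. This yields
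$$\Delta_t\le C\sum_{k=t}^{T-1}\gamma^{k-t}\,\mathbb E[e_k^\nu\mid s_t]^{1/\nu}.$$
Now take the unconditional $L^\nu$ norm and use $\mathbb Ee_k^\nu\le C\,\mathbb Ee_k^2\le C\varepsilon_\ell$. ∎

## Appendix D. Proofs of Theorems III.3 and III.4

Write $r=r_\ell$, $\varepsilon=\varepsilon_\ell$ and $z_t=x_t-y_t$. Then
$$z_0=v_0-y_0,\qquad z_{t+1}=(A+BK^\circ)z_t+(v_{t+1}-y_{t+1}).$$
By (1), $A+BK^\circ$ contracts the norm $\|\cdot\|_P$ by the factor $\gamma$. Hence
$$\|z_t\|\le C\sum_{k\le t}\gamma^{t-k}\|v_k-y_k\|.\tag{7}$$
We have $r\ge1$, $\|y_k\|\le r$ and $\|v_k-y_k\|\le\|v_k\|$. Also $\|v_k\|\le Cr$ for $k\ge1$. This proves the pathwise bound in Theorem III.3.

*Moments.* With the finite-horizon optimal matrices, $v_{t+1}=A_c(t)y_t+b_t$, where $\|b_t\|\le C(1+\Delta_t\|y_t\|)$. Each $y_t$ is $v_t$ multiplied by a scalar in $[0,1]$. Unrolling the recursion gives
$$\|v_t\|\le\|\Phi(t,0)\|\,\|x_0\|+C\sum_{k<t}\|\Phi(t,k+1)\|\,(1+\Delta_k\|y_k\|).\tag{8}$$
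Let $V=\max_t\|v_t\|_{L^\alpha}$, which is finite. The factor $\Delta_k\|y_k\|$ is determined by time $k$, so (5) and (8) imply
$$V\le C_1\big(1+\max_k\|\Delta_ky_k\|_{L^\alpha}\big).$$
Split according to whether $\Delta_k$ exceeds $1/(2C_1)$. By Lemma C.2 and Markov's inequality, it does so with probability at most $C\varepsilon$. Therefore
$$\|\Delta_ky_k\|_{L^\alpha}\le\frac V{2C_1}+Cr\varepsilon^{1/\alpha}=\frac V{2C_1}+C .$$
Thus $V\le C$. Together with (7), this completes the proof of Theorem III.3.

*Regret.* We have
$$\mathbb E\|v_k-y_k\|^2\le\mathbb E\big[\|v_k\|^2;\ \|v_k\|>r\big]\le V^\alpha r^{2-\alpha}\le C\varepsilon^{1-2/\alpha}.$$
By (7), the same bound holds for $\mathbb E\|z_t\|^2$. The gain $K^\circ$ is bounded and $\pi_t^*$ is affine with bounded gain, so
$$\|u_t-\pi_t^*(x_t,s_t)\|\le C\big(\Delta_t(1+\|y_t\|)+\|z_t\|\big).\tag{9}$$
By Hölder's inequality and Lemma C.2, the first term has second moment at most $C\varepsilon^{2/\nu}=C\varepsilon^{1-2/\alpha}$. Lemma A.3 now bounds the regret of episode $\ell$ by $CT\varepsilon_\ell^{1-2/\alpha}$. Summing over $\ell$ proves the first claim of Theorem III.4.

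*The case $\hat\varrho<1$.* Here (5) holds with $\alpha=\infty$, and Lemma C.2 gives $\mathbb E\Delta_t^2\le C\varepsilon$. From (8),
$$\|v_t\|\le C_2(1+\|x_0\|)+C_2r\sum_{k<t}\rho^{t-k}\Delta_k,$$
with $C_2$ independent of $r$. Take $r=c_0(1+\|x_0\|)$ with $c_0\ge C_2$. Then $\|v_t-y_t\|\le C_2r\sum_{k<t}\rho^{t-k}\Delta_k$. Since $x_0$ is independent of the $\Delta_k$, (7) and (9) bound the regret of episode $\ell$ by $CT\varepsilon_\ell$. Summing over $\ell$ proves the second claim. ∎

## Appendix E. Proof of Theorem III.5

### E.1. A finite loop that realizes the tail

A *loop* is a finite time-invariant environment with a root, a period $\kappa$, and a number $q\in(0,1)$. From the root, the chain first returns after exactly $\kappa$ steps with probability $q$, and otherwise never returns. Let $\Psi$ be the closed-loop product over one excursion, conditioned on return. The *gain* of the loop is $\lambda=\mathrm{spr}(\mathbb E[\Psi\otimes\Psi])$.

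For independent copies $\Psi_1,\dots,\Psi_N$ and any $\lambda'>\lambda$,
$$\lambda^N\le\mathbb E\|\Psi_N\cdots\Psi_1\|^2\le C_{\lambda'}\lambda'^N.\tag{10}$$
Indeed, the expected Kronecker square of the product is $(\mathbb E[\Psi\otimes\Psi])^N$. Its norm is at most the middle term, and the expected squared Frobenius norm of the product is a sum of some of its entries.

**Lemma E.1 (Existence of a loop).** If $\alpha^*<\alpha<\infty$, some loop satisfies $\lambda q^{2/\alpha}>1$.

*Proof.* Write $\varrho=\varrho(\alpha)>1$ and $m_k=m_k(\alpha)$.

*Step 1: traces grow as fast as norms.* Let $\mathfrak A$ be the linear span of all words. Choose words $U_1,\dots,U_h$ that form a basis, and let $b_0$ be their maximal length. Define $\tau(X)=\sum_i|\mathrm{tr}(U_iX)|$ on $\mathfrak A$.

The kernel $\mathfrak J$ of $\tau$ is a two-sided ideal. Its elements satisfy $\mathrm{tr}X^j=0$ for all $j\ge1$, so they are nilpotent. Levitzki's theorem [22] states that a semigroup of nilpotent matrices is simultaneously triangularizable. Hence any product of $n$ elements of $\mathfrak J$ is zero.

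Every $X\in\mathfrak A$ is an element of $\mathfrak J$ plus a matrix of norm at most $C\tau(X)$, and both parts have norm at most $C\|X\|$. Expanding a product gives
$$\|X_n\cdots X_1\|\le C\sum_{i=1}^n\tau(X_i)\prod_{j\ne i}\|X_j\| .$$
Apply this to $n$ consecutive closed-loop products of length $k$, and condition successively. With $\tau_k=\sup\|\tau(\Phi(k,0))\|_{L^\alpha}$ over all environments, we get $m_{nk}\le C\tau_km_k^{n-1}$. Therefore $\tau_k\ge\varrho^ke^{-o(k)}$.

*Step 2: choose a level.* Fix $\eta>0$ with $(9+5b_0)\eta<2\log\varrho$, and take $k$ large. Constants below do not depend on $k$. By Step 1 and Lemma B.2, there are a finite tree of depth greater than $k$ and a basis word $U$, of length $b$, such that $Y=|\mathrm{tr}(U\Phi(k,0))|$ satisfies $\|Y\|_{L^\alpha}\ge\varrho^ke^{-\eta k}$.

Since $Y\le C^k$, only $O(k)$ dyadic levels lie above one. So for some $y$, the event $\Omega=\{Y\ge y\}$ has a probability $q_0$ with
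$$y\,q_0^{1/\alpha}\ge\varrho^ke^{-2\eta k}.\tag{11}$$
This event is determined by the node at depth $k-1$.

*Step 3: close the loop.* Put $\delta=e^{-5\eta k}$. At each node of $\Omega$ at depth $k-1$, divert the chain with probability $\delta$ into a $\delta$-corridor for $U$ whose target is the root. The result is a loop with period $k+b$ and $q=q_0\delta^{b+1}$. Conditioned on return, the path in the tree has its original law conditioned on $\Omega$.

The diversion changes $\bar G$ at depth $k-1$ by at most $C\delta$. By Lemma A.2, the changes in the first $k$ closed-loop matrices sum to at most $C\delta$. Let $\Phi'$ be their new product, and let $U'=U+O(\delta)$ be the corridor product. Lemma B.1 with $a=\varrho e^\eta$ gives, under the original law of the tree path,
$$\|U'\Phi'-U\Phi(k,0)\|_{L^\alpha}\le C\varrho^ke^{-4\eta k}.$$
Conditionally on $\Omega$, the $L^2$ norm of this difference is at most $q_0^{-1/\alpha}$ times the right side. By (11), that is at most $Cye^{-2\eta k}$. Hence $\mathbb E(\mathrm{tr}\Psi)^2\ge y^2/4$ for large $k$.

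Finally, $\mathbb E(\mathrm{tr}\Psi)^2=\mathrm{tr}\,\mathbb E[\Psi\otimes\Psi]\le n^2\lambda$. Using (11) and $2/\alpha\le1$,
$$\lambda q^{2/\alpha}\ge\frac1{4n^2}\big(\varrho^2e^{-(9+5b_0)\eta}\big)^k,$$
which exceeds one for large $k$. ∎

For scalar systems, the two-state chains of Appendix B.3 already provide such a loop.

### E.2. The hard environments

Fix a loop from Lemma E.1, with $n_0$ states. Note that $\lambda>1$. Choose $\eta\in(0,1)$ with $\lambda q^\eta\ge q^{-2/\alpha}$. Let $d_0=2n_0$ and $d'=\lfloor d/n_0\rfloor-1$, so that $cd\le d'\le d$. Let $J$ be the least integer with $q^J\le d'/(2L)$, and put
$$j=\lceil\eta J\rceil,\qquad\delta=\lambda^{-j},\qquad t^*=(J+j)\kappa .$$
The hypotheses on $L$ and $T$ ensure that $J$ is large and that $\gamma^{T-t^*}\le\delta$.

The state space consists of the loop and $d'$ copies of it, with indicator features. The environment starts at the root of the original loop. On the transition into time $J\kappa$ only, a return to the root is redirected, with probability $\delta$, to the root of a uniformly chosen copy. Each copy has one of two types.

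- A copy of type I has the kernel of the loop.
- A copy of type II has the kernel of the loop conditioned on always returning.

The types are unknown to the learner. Copy $i$ is entered with probability $p_0=q^J\delta/d'$, whatever the types. By the choice of $J$,
$$q\delta/2\le Lp_0\le1/2 .$$
Let $E_i$ be the event that an episode enters copy $i$ and then makes $j$ further returns. Its probability is at least $p_0q^j$ for either type. Conditionally on $E_i$, the path up to time $t^*$ has the same law for both types: it consists of $J+j$ independent returning excursions.

### E.3. Separation of the optimal trajectories

Fix $i$ and the types of the other copies. Let $\Phi^{\rm I}$ and $\Phi^{\rm II}$ be the finite-horizon optimal products up to time $t^*$ for the two types of copy $i$. All $L^2$ norms in this subsection are conditional on $E_i$.

For type I, Lemma A.2 shows that the closed-loop matrices differ from those of the loop by a total of at most $C\delta$. This accounts for both the redirection and the finite horizon. By (10), Lemma B.1 applies to the conditioned chain with $\alpha=2$ and $a^\kappa=\lambda^{1/2+\eta/8}$. Since $\eta(J+j)/8\le j/4$,
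$$\|\Phi^{\rm I}\|_{L^2}\ge\lambda^{(J+j)/2}\big(1-C\lambda^{-3j/4}\big).$$

For type II, the same comparison bounds the product of the first $J\kappa$ factors by $C\lambda^{J/2+\eta J/8}$ in $L^2$. Once the copy is entered, $E_i$ is certain, so the rest of the path has its true law. By (5) with $\alpha=2$, the remaining product has conditional $L^2$ norm at most $C$. Thus
$$\|\Phi^{\rm II}\|_{L^2}\le C\lambda^{(J+j)/2}\lambda^{-3j/8}.$$

The optimal states $x^{\rm I}$ and $x^{\rm II}$ at time $t^*$ are affine in $x_0$, with linear parts $\Phi^{\rm I}$ and $\Phi^{\rm II}$. The vector $x_0$ is centered, nondegenerate and independent of the path. For large $J$ we conclude that
$$\mathbb E\big[\|x^{\rm I}-x^{\rm II}\|^2\mid E_i\big]\ge c\lambda^{J+j}.\tag{12}$$

### E.4. The regret

Consider any learner with finite expected cost in these environments, and any episode $\ell\le L$. With probability at least $1-Lp_0\ge1/2$, no earlier episode has entered copy $i$. This event is independent of $E_i$. Conditionally on both, the earlier data, $x_0$, the current path up to $t^*$, and the learner's state $x_{t^*}$ have the same joint law for the two types.

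The inequality $\|x-a\|^2+\|x-b\|^2\ge\frac12\|a-b\|^2$ and (12) now give
$$\mathbb E_{\rm I}\big[\|x_{t^*}-x^{\rm I}\|^2;E_i\big]+\mathbb E_{\rm II}\big[\|x_{t^*}-x^{\rm II}\|^2;E_i\big]\ge c\,p_0q^j\lambda^{J+j}.$$
The events $E_1,\dots,E_{d'}$ are disjoint. Average over uniformly random types, sum over $i$ and $\ell$, and apply Lemma A.3. Some choice of types then has
$$\mathcal R(L)\ge c\,d'Lp_0\,q^j\lambda^{J+j}\ge c\,d'(\lambda q^\eta)^J\ge c\,d'q^{-2J/\alpha}\ge c\,d\,(L/d)^{2/\alpha}.$$
This proves Theorem III.5. ∎
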